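# A SHORT PROOF OF EXISTENCE AND OPTIMALITY CONDITIONS FOR THE CONTROL OF A PARABOLIC EQUATION WITH MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas and Yong studied a quadratic tracking problem, with a positive Tikhonov parameter and no control constraints, for a semilinear heat equation whose memory is given by a signed measure. The domain is bounded and Lipschitz, of dimension at most three. The reaction is one-sided Lipschitz, the memory kernel is Lipschitz, and both are of class $C^2$ in the state. Under their assumptions, we give a shorter proof of well-posedness, of the existence of an optimal control, and of the first and second order optimality conditions. It rests on one stability estimate and on an inequality for switching off a control at the times when it is large. The sufficient condition is shown to give quadratic growth in a larger neighborhood, measured in $L^1(0,T;L^2)$. One of their auxiliary estimates, false as printed, is corrected.

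**Mathematics Subject Classification.** 49J20, 49K20, 35K58, 45K05.

**Keywords and phrases:** Parabolic equation with memory, existence of optimal controls, second order conditions.

## 1. Introduction

The subject of this paper is the control problem

$$
\text{(P)}\qquad \min_{u\in L^\infty(0,T;L^2(\omega))} J(u):=\frac12\int_Q (y_u-y_d)^2\,dx\,dt+\frac\kappa2\int_{Q_\omega}u^2\,dx\,dt .
$$

Here $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded Lipschitz domain, $\omega\subset\Omega$, $Q=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, and $\kappa>0$. The state $y_u$ solves

$$
\begin{cases}\partial_t y-\Delta y+f(x,t,y)+K[y]=g+\chi_\omega u&\text{in }Q,\\ \partial_\nu y=0\ \text{ on }\Sigma,\quad y(0)=y_0&\text{in }\Omega,\end{cases}\tag{1.1}
$$

with the memory term

$$
K[y](x,t)=\int_{[0,t]}a(x,t,s,y(x,s))\,d\mu(s).\tag{1.2}
$$

The measure $\mu$ may change sign and have atoms, and $f$ may grow arbitrarily fast.

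The main result of Casas and Yong [7] is that, under assumptions (A1)–(A7) below, (1.1) is well posed, (P) has a solution, local solutions satisfy first and second order necessary conditions, and strict positivity of $J''$ at a stationary control implies quadratic growth. We prove all of this. Theorems 2.2–2.4, 3.1 and 3.7–3.9 of [7] correspond, in order, to our Theorems 2.3, 2.5, 2.6, 3.1 and 3.5–3.7.

There are two qualifications. First, the bound on $\partial_ty$ in estimate (2.7) of [7] is false with a constant independent of the data. We give a counterexample and prove the bound with a constant that is uniform on bounded sets of data. Second, we differentiate $J$ on $L^r(0,T;L^2(\omega))$ only when $r\ge2$, since otherwise $J$ is not finite on that space. This matters only for $n=1$, and the optimality conditions cover neighborhoods in every $L^r$ norm.

The only earlier proof we know is that of [7]. It constructs the state by truncating the kernel, regularizing the initial datum, and applying Schauder's theorem on top of the semilinear theory without memory. It constructs the adjoint state by a truncation followed by an approximation of $\mu$. It obtains an optimal control from the optimality systems of a family of constrained problems. Without memory, Casas and Wachsmuth [6] also use auxiliary constrained problems to bound optimal controls. Measure-valued delays are treated in [5] by way of a control problem, in [10] by weighted norms, and in [13] by Galerkin approximation.

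Our proof uses none of these approximations, and the only parabolic equation whose theory we quote is the linear heat equation. There are three steps.

- A stability estimate and the inverse function theorem give existence, uniqueness and smooth dependence of the state together. The dual of the same estimate gives the adjoint state.
- One exact expansion of $J$, involving a single adjoint state, gives the optimality conditions.
- Switching off a control when it is large lowers the cost. This gives an optimal control without any differentiation, and it enlarges the neighborhood of quadratic growth.

Several devices are borrowed. Gronwall's inequality for the running maximum is standard for delay equations and appears in [7, 13]. The continuation argument is the classical one of global inversion theory [1]. Transposition is the method of [11], and we keep the notion of adjoint solution from [7]. The expansion of $J$ is the usual Lagrangian one, and the passage from positivity to coercivity is Hestenes' argument for Legendre forms [9]. Splitting a perturbation into small and large parts underlies the decomposition principle of [4], developed for parabolic problems in [2]. For direct bounds on optimal controls of ordinary differential equations, see [3].

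Section 2 treats the state equation, Section 3 treats (P), and Section 4 contains some final comments.

## 2. Analysis of the equation with memory

We first consider

$$
\begin{cases}\partial_t y-\Delta y+N(y)=g&\text{in }Q,\\ \partial_\nu y=0\ \text{ on }\Sigma,\quad y(0)=y_0&\text{in }\Omega,\end{cases}\qquad N(y):=f(\cdot,\cdot,y)+K[y],\tag{2.1}
$$

under the hypotheses of [7]. Conditions on $f$ and $a$ hold for almost every $(x,t)\in Q$.

**(A1)** $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $1\le n\le3$, and $0<T<\infty$.

**(A2)** $y_0\in C(\bar\Omega)$ and $g\in L^r(0,T;L^p(\Omega))$, where $r,p\in[2,\infty]$ and $\frac1r+\frac n{2p}<1$.

**(A3)** $f$ is measurable in $(x,t)$ and $C^2$ in $y$, with $f(x,t,0)=0$ and $f_y\ge-\Lambda_f$ for some $\Lambda_f\ge0$. For each $M$ there is $C_{f,M}$ such that $|f_y|+|f_{yy}|\le C_{f,M}$ when $|y|\le M$.

**(A4)** $a$ is measurable and $C^2$ in $y$, with $a(x,t,s,0)=0$ and $|a_y|+|a_{yy}|\le C_a$. The functions $a,a_y,a_{yy}$ are continuous in $s$.

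**(A5)** $\mu$ is a finite signed Borel measure on $[0,T]$.

We write $\|\cdot\|_p$, $\|\cdot\|_{r,p}$ and $\|\cdot\|_\infty$ for the norms of $L^p(\Omega)$ and $L^r(0,T;L^p(\Omega))$ and for the supremum norm. The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. With $V=H^1(\Omega)$, solutions are weak solutions in
$$W(0,T)=L^2(0,T;V)\cap H^1(0,T;V^*)\subset C([0,T];L^2(\Omega)).$$
We also set

$$
\|z\|_E=\|z\|_{\infty,2}+\|z\|_{L^2(0,T;V)},\qquad [h]=\min\{\|h\|_{1,2},\ \|h\|_{L^2(0,T;V^*)}\},
$$
$$
Y=H^1(Q)\cap C([0,T];V),\qquad X=C([0,T];L^4(\Omega)).
$$

The embedding $Y\subset X$ is compact. This follows from the theorems of Rellich and Arzelà–Ascoli, since $\|\phi\|_4\le\|\phi\|_2^{1/4}\|\phi\|_6^{3/4}$ gives $\|z(t)-z(s)\|_4\le C|t-s|^{1/8}\|z\|_Y$.

Define

$$
N'(y)z=f_y(x,t,y)z+\int_{[0,t]}a_y(x,t,s,y(x,s))\,z(x,s)\,d\mu(s),
$$
$$
N''(y)(z_1,z_2)=f_{yy}(x,t,y)z_1z_2+\int_{[0,t]}a_{yy}(x,t,s,y(x,s))\,(z_1z_2)(x,s)\,d\mu(s).
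$$

For arguments that are only continuous in time with values in a Lebesgue space, these are Bochner integrals. For arguments in $C(\bar Q)$, the functions $N(y)$, $N'(y)z$ and $N''(y)(z_1,z_2)$ are bounded. If $\|y\|_\infty\le M$, Minkowski's inequality gives

$$
\|N(y)\|\le C_M\|y\|_{\infty,2},\quad \|N'(y)z\|\le C_M\|z\|_{\infty,2},\quad \|N''(y)(w,z)\|\le C_M\|w\|_\infty\|z\|_{\infty,2},\tag{2.2}
$$

where $C_M=\sqrt T\,(C_{f,M}+C_a|\mu|([0,T]))$. When $\tilde y\to y$ in $C(\bar Q)$, the differences

$$
d_f=f_{yy}(x,t,\tilde y)-f_{yy}(x,t,y),\qquad d_a=a_{yy}(x,t,s,\tilde y(x,s))-a_{yy}(x,t,s,y(x,s))\tag{2.3}
$$

stay bounded and tend to zero for almost every $(x,t)$ and every $s$. Hence $|d_f|+\int|d_a|\,d|\mu|\to0$ in $L^3(Q)$. With Taylor's formula, this shows that $N:C(\bar Q)\to L^3(Q)$ is of class $C^2$, with the derivatives above. The pair $(r,p)=(3,3)$ satisfies (A2).

Let $P_t$ be the Neumann heat semigroup, and put $(Py_0)(t)=P_ty_0$ and $(Sh)(t)=\int_0^tP_{t-s}h(s)\,ds$. We quote three standard facts.

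**(H1)** For $y_0\in L^2(\Omega)$ and $h\in L^2(Q)$, the unique solution of $\partial_ty-\Delta y=h$, $\partial_\nu y=0$, $y(0)=y_0$ is $Py_0+Sh$. The operators $P:L^2(\Omega)\to W(0,T)$ and $S:L^2(Q)\to W(0,T)\cap Y$ are bounded [14, Chapter III].

**(H2)** $P_t$ preserves positivity and is a strongly continuous semigroup on $C(\bar\Omega)$ ([12, Propositions 2.7 and 2.9]; for $n=1$, use reflection). Moreover, $\|P_t\phi\|_\infty\le Ct^{-n/(2p)}\|\phi\|_p$ for $0<t\le T$ and $2\le p\le\infty$ [8, Section 2.4].

**(H3)** If $\zeta\in W(0,T)$, then $2\int_0^t\langle\partial_t\zeta,\zeta^+\rangle\,ds=\|\zeta^+(t)\|_2^2-\|\zeta^+(0)\|_2^2$; see [15].

**Lemma 2.1.** *For $(r,p)$ as in (A2), $S:L^r(0,T;L^p(\Omega))\to C(\bar Q)$ is compact. More precisely, $\|Sh_k\|_\infty\to0$ if $\|h_k\|_{r,p}$ is bounded and $h_k\rightharpoonup0$ in $L^2(Q)$.*

*Proof.* Lowering the exponents, we may assume that they are finite. Let $\gamma=1-\frac1r-\frac n{2p}>0$, $0<\varepsilon\le T$ and $\tau=(t-\varepsilon)^+$. Then $Sh(t)=\int_\tau^tP_{t-s}h(s)\,ds+P_\varepsilon Sh(\tau)$, so (H2) and Hölder's inequality give

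$$
\|Sh\|_\infty\le C\varepsilon^\gamma\|h\|_{r,p}+C\varepsilon^{-n/4}\|Sh\|_{\infty,2}.\tag{2.4}
$$

Thus $S$ is bounded into $L^\infty(Q)$. By (H2), $Sh$ is continuous when $h$ is, and therefore always, by density. If $h_k\rightharpoonup0$ in $L^2(Q)$, then $Sh_k\to0$ in $X$, because $Y\subset X$ is compact. Let $k\to\infty$ and then $\varepsilon\to0$ in (2.4). □

The next lemma contains all the a priori estimates. Set

$$
(\mathcal Mz)(x,t)=\Lambda_f|z(x,t)|+C_a\int_{[0,t]}|z(x,s)|\,d|\mu|(s),\qquad L=\Lambda_f+C_a|\mu|([0,T]).
$$

By (A3) and (A4), the inequality

$$
\beta z\ge-|z|\,\mathcal Mz\quad\text{a.e. in }Q\tag{2.5}
$$

holds for $\beta=N(y)-N(\tilde y)$ with $z=y-\tilde y$, and also for $\beta=N'(y)z$, whatever the size of $y,\tilde y\in C(\bar Q)$.

**Lemma 2.2.** *Let $z\in W(0,T)$ solve $\partial_tz-\Delta z+\beta=h$, $\partial_\nu z=0$, where $\beta,h\in L^2(Q)$ and (2.5) holds. Then*

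$$
\|z\|_E\le C(\|z(0)\|_2+[h]).\tag{2.6}
$$

*If, in addition, $z\in C(\bar Q)$ and $h\in L^r(0,T;L^p(\Omega))$ with $(r,p)$ as in (A2), then*

$$
\|z\|_\infty\le C(\|z(0)\|_\infty+\|h\|_{r,p}).\tag{2.7}
$$

*The constants depend only on $\Omega,T,L,r,p$.*

*Proof.* Let $m_q(t)=\max_{s\le t}\|z(s)\|_q$, so that $\|\mathcal Mz(t)\|_q\le Lm_q(t)$. Testing with $z$ gives

$$
\frac12\|z(t)\|_2^2+\int_0^t\|\nabla z\|_2^2\,ds\le A+L\int_0^tm_2^2\,ds,\qquad A=\frac12\|z(0)\|_2^2+[h]\,\|z\|_E .
$$

The right-hand side is nondecreasing in $t$, so it also bounds $\frac12m_2(t)^2$. Gronwall's inequality yields $\|z\|_E^2\le CA$, and Young's inequality yields (2.6).

For (2.7), let $w=P|z(0)|+S|h|\ge0$ and $\zeta=z-w-L\int_0^tm_\infty\,ds$. Then $\zeta(0)\le0$, $\partial_\nu\zeta=0$, and

$$
\partial_t\zeta-\Delta\zeta=(h-|h|)-(\beta+Lm_\infty).
$$

Where $\zeta>0$ we have $z>0$, so the right-hand side is nonpositive there by (2.5). Testing with $\zeta^+$ and using (H3), we get $\zeta\le0$. The same argument applies to $-z$, whence $m_\infty(t)\le\|w\|_\infty+L\int_0^tm_\infty\,ds$. Gronwall's inequality, (H2) and Lemma 2.1 give (2.7). □

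**Theorem 2.3.** *Under (A1)–(A5), equation (2.1) has exactly one solution $y\in W(0,T)\cap C(\bar Q)$. If $\tilde y$ is the solution for the data $(\tilde y_0,\tilde g)$, then*

$$
\|y-\tilde y\|_E\le C(\|y_0-\tilde y_0\|_2+[g-\tilde g]),\qquad \|y-\tilde y\|_\infty\le C(\|y_0-\tilde y_0\|_\infty+\|g-\tilde g\|_{r,p}),\tag{2.8}
$$

*with $C$ independent of the data. This applies in particular to zero data and $\tilde y=0$. If $\|y\|_\infty\le M$, then*

$$
\|y\|_{W(0,T)}\le C(1+C_M)(\|y_0\|_2+\|g\|).\tag{2.9}
$$

*Finally, if $\|g_k\|_{r,p}$ is bounded and $g_k\rightharpoonup g$ in $L^2(Q)$, the corresponding solutions converge to $y$ uniformly, and weakly in $W(0,T)$.*

The last hypothesis holds if $g_k\to g$ weakly or weakly* in $L^r(0,T;L^p(\Omega))$.

*Proof.* Lemma 2.2 gives (2.8), and hence uniqueness. By (H1), a function $y\in C(\bar Q)$ belongs to $W(0,T)$ and solves (2.1) if and only if

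$$
\Phi(y):=y+SN(y)=Py_0+Sg.\tag{2.10}
$$

The map $\Phi:C(\bar Q)\to C(\bar Q)$ is of class $C^2$. Its derivative $I+SN'(y)$ is a compact perturbation of the identity by Lemma 2.1, and it is injective by Lemma 2.2. The Fredholm alternative and the inverse function theorem show that $\Phi$ is a local $C^2$ diffeomorphism at every point.

Consequently, the data $(y_0,g)$ for which (2.10) is solvable form an open subset of $C(\bar\Omega)\times L^r(0,T;L^p(\Omega))$. This subset is also closed: by (2.8), convergent data give a Cauchy sequence of solutions in $C(\bar Q)$, and $\Phi$ is continuous. It contains $(0,0)$, so it is the whole space.

If $g_k$ is as stated, then $Sg_k\to Sg$ uniformly by Lemma 2.1. Uniqueness and the continuity of the local inverse of $\Phi$ give uniform convergence of the solutions. The weak convergence and (2.9) follow from $y=Py_0+S(g-N(y))$, together with (H1), (2.2) and (2.8). □

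**Remark 2.4.** Estimate (2.7) of [7] is (2.9) without the factor $1+C_M$. That factor cannot be dropped. Take $f=y^3$, $a=0$, $g=0$ and $y_0\equiv M$. Then $y(t)=(M^{-2}+2t)^{-1/2}$ and
$$\|\partial_ty\|^2_{L^2(0,T;V^*)}=\tfrac14|\Omega|\,(M^4-y(T)^4).$$
This grows like $M^4$, whereas $\|y_0\|_2^2=|\Omega|M^2$. By (2.8), the constant in (2.9) is uniform on bounded sets of data.

For fixed $y_0$, let $F(g)$ be the solution of (2.1). For $y\in C(\bar Q)$, denote by $S_yh$ the solution of

$$
\partial_tz-\Delta z+N'(y)z=h\ \text{ in }Q,\qquad \partial_\nu z=0\ \text{ on }\Sigma,\qquad z(0)=0.\tag{2.11}
$$

When $h\in L^r(0,T;L^p(\Omega))$, this is $S_yh=\Phi'(y)^{-1}Sh\in W(0,T)\cap C(\bar Q)$.

**Theorem 2.5.** *Under (A1)–(A5), $F:L^r(0,T;L^p(\Omega))\to W(0,T)\cap C(\bar Q)$ is of class $C^2$. With $y=F(g)$,*

$$
F'(g)h=S_yh,\qquad F''(g)(h_1,h_2)=-S_yN''(y)(S_yh_1,S_yh_2).
$$

*Proof.* Locally, $F(g)=\Phi^{-1}(Py_0+Sg)$, so $F$ is $C^2$ with values in $C(\bar Q)$. The identity $F(g)=Py_0+S(g-N(F(g)))$ makes it $C^2$ with values in $W(0,T)$. Differentiating (2.10) gives the formulas. □

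**Theorem 2.6.** *Under (A1)–(A5), for $y\in C(\bar Q)$ and $h\in L^2(Q)$, equation (2.11) has a unique solution $S_yh\in W(0,T)$. It belongs to $Y$, and*

$$
\|S_yh\|_E\le C[h],\qquad \|S_yh\|_Y\le C_y\|h\|,\tag{2.12}
$$

*where $C$ does not depend on $y$.*

*Proof.* Every solution $z$ satisfies the first estimate by Lemma 2.2, which also gives uniqueness. The second follows from $z=S(h-N'(y)z)$, (H1) and (2.2). A solution exists for $h$ in the dense subspace $L^3(Q)$, and hence for every $h\in L^2(Q)$ by these estimates. □

## 3. The control problem

Throughout this section we assume (A1)–(A5) and the following.

**(A6)** $y_d\in L^2(Q)$ and $\kappa>0$.

**(A7)** $g\in L^\infty(0,T;L^2(\Omega))$, and $\omega\subset\Omega$ is measurable with positive measure.

Controls are extended by zero outside $\omega$. We fix $r\in[2,\infty]$ with $r>\frac4{4-n}$ and put $U=L^r(0,T;L^2(\omega))$. The pair $(r,2)$ satisfies (A2), so $y_u=F(g+u)$ is defined for $u\in U$. The choices $r=5$ and $r=\infty$ are always allowed.

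**Theorem 3.1.** *The functional $J$ is of class $C^2$ on $U$. Given $u\in U$, let $z_v=S_{y_u}v$, and let $\varphi_u$ be the adjoint state defined below. Then*

$$
J'(u)v=(\varphi_u+\kappa u,v),\tag{3.1}
$$
$$
J''(u)(v_1,v_2)=(z_{v_1},z_{v_2})-\big(\varphi_u,N''(y_u)(z_{v_1},z_{v_2})\big)+\kappa(v_1,v_2).\tag{3.2}
$$

*These formulas define continuous forms on $L^2(Q_\omega)$, and*

$$
J(u+v)=J(u)+J'(u)v+\tfrac12J''(u)v^2+o(\|v\|^2)\quad\text{as }\|v\|_U\to0.\tag{3.3}
$$

The adjoint equation is

$$
\begin{cases}-\partial_t\varphi-\Delta\varphi+f_y(x,t,y_u)\varphi+\Big(\displaystyle\int_t^Ta_y(x,s,t,y_u(x,t))\varphi(x,s)\,ds\Big)\mu=y_u-y_d&\text{in }Q,\\ \partial_\nu\varphi=0\ \text{ on }\Sigma,\quad\varphi(T)=0&\text{in }\Omega.\end{cases}\tag{3.4}
$$

It is understood exactly as in [7].

**Definition 3.2.** Let $Z=\{z\in H^1(Q):\partial_tz-\Delta z\in L^\infty(Q),\ \partial_\nu z=0,\ z(0)=0\}$. A solution of (3.4) is a function $\varphi\in L^1(Q)$ such that

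$$
\int_Q\big(\partial_tz-\Delta z+N'(y_u)z\big)\varphi\,dx\,dt=(y_u-y_d,z)\qquad\text{for all }z\in Z .
$$

**Lemma 3.3.** *For $u\in U$, equation (3.4) has a unique solution $\varphi_u$. It satisfies $\|\varphi_u\|_E\le C\|y_u-y_d\|$, with $C$ independent of $u$, and*

$$
(\varphi_u,h)=(y_u-y_d,S_{y_u}h)\qquad\text{for all }h\in L^2(Q).\tag{3.5}
$$

*Proof.* We have $Z=S(L^\infty(Q))\subset C(\bar Q)$. Since $N'(y_u)$ maps $C(\bar Q)$ into $L^\infty(Q)$, also $Z=S_{y_u}(L^\infty(Q))$. Definition 3.2 therefore asks for (3.5) with $h\in L^\infty(Q)$. At most one $L^1$ function has this property, and the Hilbert space adjoint of $S_{y_u}:L^2(Q)\to L^2(Q)$ supplies one, namely $\varphi_u=S_{y_u}^*(y_u-y_d)$.

By (2.12), $|(\varphi_u,h)|\le C\|y_u-y_d\|\,[h]$. The space $L^2(Q)$ is dense in $L^1(0,T;L^2(\Omega))$ and in $L^2(0,T;V^*)$. Their duals are $L^\infty(0,T;L^2(\Omega))$ and $L^2(0,T;V)$, which gives the estimate. □

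*Proof of Theorem 3.1.* Theorem 2.5 shows that $J$ is of class $C^2$. Write $y=y_u$ and $\varphi=\varphi_u$, and for $\tilde y\in C(\bar Q)$ put

$$
B_{\tilde y}(z_1,z_2)=(z_1,z_2)-\big(\varphi,N''(\tilde y)(z_1,z_2)\big).
$$

Hölder's inequality in $x$, with exponents $2,4,4$, shows that $B_{\tilde y}$ is a bounded bilinear form on $X$. With the notation (2.3), it also bounds the norm of $B_{\tilde y}-B_y$ by

$$
\int_0^T\Big(\|\varphi(t)d_f(t)\|_2+\int_{[0,t]}\|\varphi(t)d_a(t,s)\|_2\,d|\mu|(s)\Big)dt .
$$

By dominated convergence, this tends to zero as $\tilde y\to y$ uniformly. Since $\|z_v\|_X\le C\|v\|$ by (2.12), the right-hand sides of (3.1) and (3.2) are continuous on $L^2(Q_\omega)$.

For $v\in U$, let $w=y_{u+v}-y$ and

$$
R=N(y+w)-N(y)-N'(y)w=\int_0^1(1-\theta)N''(y+\theta w)(w,w)\,d\theta .
$$

Subtracting the state equations gives $w=S_y(v-R)$. Hence $(y-y_d,w)=(\varphi,v-R)$ by (3.5). Expanding the two squares in $J$, we obtain the exact identity

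$$
J(u+v)-J(u)=(\varphi+\kappa u,v)+\frac\kappa2\|v\|^2+\int_0^1(1-\theta)B_{y+\theta w}(w,w)\,d\theta .
$$

Let $\|v\|_U\to0$. By (2.8), $\|w\|_\infty\to0$ and $\|w\|_{\infty,2}\le C\|v\|$. Thus $\|R\|=o(\|v\|)$ by (2.2), and $\|w-z_v\|_X=\|S_yR\|_X=o(\|v\|)$ by (2.12). The last integral is therefore $\frac12B_y(z_v,z_v)+o(\|v\|^2)$. Uniqueness of Taylor coefficients and polarization give (3.1)–(3.3). □

We turn to existence. Although $J$ does not control the norm of $L^\infty(0,T;L^2(\omega))$, large values of a control never pay: their cost is quadratic, while their effect on the state is at most linear. For $v\in U$ and $\lambda>0$, define

$$
v_\lambda(t)=\begin{cases}v(t)&\text{if }\|v(t)\|_2\le\lambda,\\0&\text{otherwise.}\end{cases}
$$

**Lemma 3.4.** *For every $\rho>0$ there is $\lambda>0$ such that*

$$
J(u_0+v)\ge J(u_0+v_\lambda)+\frac\kappa4\|v-v_\lambda\|^2\tag{3.6}
$$

*for all $u_0,v\in U$ with $\|u_0\|_{\infty,2}\le\rho$ and $\|v\|_{1,2}\le\rho$.*

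*Proof.* Put $u=u_0+v_\lambda$ and $e=v-v_\lambda$. Then $(v_\lambda,e)=0$ and $\|e\|_{1,2}\le\lambda^{-1}\|e\|^2$. By (2.8), there is $C_1$ such that $\|y_{u_1}-y_{u_2}\|\le C_1\|u_1-u_2\|_{1,2}$ for all $u_1,u_2\in U$. In particular,
$$\|y_u-y_d\|\le C_2:=\sqrt{2J(0)}+C_1(T+1)\rho.$$
It follows that

$$
J(u+e)-J(u)\ge(y_u-y_d,\,y_{u+e}-y_u)+\kappa(u_0,e)+\frac\kappa2\|e\|^2\ge\Big(\frac\kappa2-\frac{C_1C_2+\kappa\rho}{\lambda}\Big)\|e\|^2 .
$$

Take $\lambda=4(C_1C_2+\kappa\rho)/\kappa$. □

**Theorem 3.5.** *Problem (P) has a solution.*

*Proof.* Choose a minimizing sequence with $J(u_k)\le J(0)$. It is bounded in $L^2(Q_\omega)$, and hence in $L^1(0,T;L^2(\omega))$. By Lemma 3.4 with $u_0=0$, we may replace $u_k$ by $(u_k)_\lambda$ for a fixed $\lambda$, and so assume that $\|u_k\|_{\infty,2}\le\lambda$. This condition defines a closed, bounded, convex subset of $L^2(Q_\omega)$. A subsequence therefore converges weakly to some $\bar u$ with $\|\bar u\|_{\infty,2}\le\lambda$. The states converge uniformly by Theorem 2.3, so $J(\bar u)\le\liminf J(u_k)$. □

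We call $\bar u\in U$ a *local solution* if $J(\bar u)\le J(\bar u+v)$ whenever $\|v\|_{\infty,2}$ is small enough. A local solution in the sense of any $L^s(0,T;L^2(\omega))$, $1\le s\le\infty$, has this property.

**Theorem 3.6.** *Let $\bar u$ be a local solution. Let $\bar y\in W(0,T)\cap C(\bar Q)$ be its state, and let $\bar\varphi\in L^2(0,T;V)\cap L^\infty(0,T;L^2(\Omega))$ be the corresponding solution of (3.4). Then*

$$
\bar\varphi|_{Q_\omega}+\kappa\bar u=0,\tag{3.7}
$$

*and $J''(\bar u)v^2\ge0$ for every $v\in L^2(Q_\omega)$.*

*Proof.* For $v\in L^\infty(0,T;L^2(\omega))$, the function $t\mapsto J(\bar u+tv)$ has a local minimum at $0$. Thus $J'(\bar u)v=0$ and $J''(\bar u)v^2\ge0$. Such $v$ are dense in $L^2(Q_\omega)$, where both forms are continuous. □

**Theorem 3.7.** *Suppose that $\bar u\in U$ and its adjoint state satisfy (3.7), and that $J''(\bar u)v^2>0$ for all $v\in L^2(Q_\omega)\setminus\{0\}$. Then there are $\varepsilon,\delta>0$ such that*

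$$
J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|^2\qquad\text{for all }u\in U\text{ with }\|u-\bar u\|_{1,2}\le\varepsilon.\tag{3.8}
$$

*In particular, the inequality holds for all $u\in U$ in an $L^s(0,T;L^2(\omega))$ neighborhood of $\bar u$, for every $1\le s\le\infty$.*

*Proof.* Write $J''(\bar u)v^2=\kappa\|v\|^2+b(v)$, where $b(v)=B_{\bar y}(z_v,z_v)$. The map $v\mapsto z_v$ is compact from $L^2(Q_\omega)$ to $X$, so $b$ is weakly sequentially continuous.

If $J''(\bar u)$ were not coercive, there would be unit vectors $v_k\rightharpoonup v$ with $J''(\bar u)v_k^2\to0$. Then $b(v)=-\kappa$, so $v\ne0$ and $J''(\bar u)v^2=\kappa(\|v\|^2-1)\le0$, a contradiction. Hence $J''(\bar u)v^2\ge2\delta\|v\|^2$ for some $\delta\in(0,\kappa/2]$.

By (3.7) and Lemma 3.3, $\bar u\in L^\infty(0,T;L^2(\omega))$ and $J'(\bar u)=0$. Applying (3.3) with $r=5$, we find $\eta>0$ such that

$$
J(\bar u+v)\ge J(\bar u)+\frac\delta2\|v\|^2\qquad\text{if }\|v\|_{5,2}\le\eta .
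$$

Take $\lambda$ from Lemma 3.4 with $\rho=\max\{1,\|\bar u\|_{\infty,2}\}$, and set $\varepsilon=\min\{1,\eta^5\lambda^{-4}\}$. If $v=u-\bar u$ satisfies $\|v\|_{1,2}\le\varepsilon$, then $\|v_\lambda\|_{5,2}^5\le\lambda^4\|v\|_{1,2}\le\eta^5$. Since $v_\lambda$ and $v-v_\lambda$ are orthogonal, (3.6) gives

$$
J(u)\ge J(\bar u+v_\lambda)+\frac\kappa4\|v-v_\lambda\|^2\ge J(\bar u)+\frac\delta2\big(\|v_\lambda\|^2+\|v-v_\lambda\|^2\big)=J(\bar u)+\frac\delta2\|v\|^2 .\qquad\square
$$

## 4. Concluding remarks

– The estimates that are uniform in the state use the reaction and the memory only through (2.5). This is why atoms of $\mu$ and fast growth of $f$ need no separate treatment.

– Theorem 3.9 of [7] gives quadratic growth in $L^r(0,T;L^2(\omega))$ neighborhoods with $r>\frac4{4-n}$. By (3.8), the neighborhood can also be measured in $L^2(Q_\omega)$, the norm in which the growth is expressed.

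– Lemma 3.4 uses $\kappa>0$ and the admissibility of the modified control. We make no claim for $\kappa=0$ or for problems with control constraints.

## References

[1] A. Ambrosetti and G. Prodi, *A Primer of Nonlinear Analysis*. Cambridge University Press (1993).

[2] T. Bayen and F.J. Silva, Second order analysis for strong solutions in the optimal control of parabolic equations. *SIAM J. Control Optim.* **54** (2016) 819–844.

[3] P. Bettiol and C. Mariconda, Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem. arXiv:2201.06158 (2022).

[4] J.F. Bonnans and N.P. Osmolovskii, Second-order analysis of optimal control problems with control and initial-final state constraints. *J. Convex Anal.* **17** (2010) 885–913.

[5] E. Casas, M. Mateos and F. Tröltzsch, Measure control of a semilinear parabolic equation with a nonlocal time delay. *SIAM J. Control Optim.* **56** (2018) 4434–4460.

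[6] E. Casas and D. Wachsmuth, A note on existence of solutions to control problems of semilinear partial differential equations. *SIAM J. Control Optim.* **61** (2023) 1095–1112.

[7] E. Casas and J. Yong, Optimal control of a parabolic equation with memory. *ESAIM: COCV* **29** (2023) 23.

[8] E.B. Davies, *Heat Kernels and Spectral Theory*. Cambridge University Press (1989).

[9] M.R. Hestenes, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific J. Math.* **1** (1951) 525–581.

[10] H. Ishizaka, Weighted well-posedness and kernel stability for coercive evolution equations with measure-valued delays. arXiv:2602.19099 (2026).

[11] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*. Springer (1972).

[12] R. Nittka, Inhomogeneous parabolic Neumann problems. *Czechoslovak Math. J.* **64** (2014) 703–742. Numbering as in arXiv:1108.6227.

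[13] L.J. Shikhman, Kernel-robust dynamics for reaction-diffusion equations with measure-valued delay. arXiv:2606.04195 (2026).

[14] R.E. Showalter, *Monotone Operators in Banach Space and Nonlinear Partial Differential Equations*. American Mathematical Society (1997).

[15] D. Wachsmuth, The regularity of the positive part of functions in $L^2(I;H^1(\Omega))\cap H^1(I;H^1(\Omega)^*)$ with applications to parabolic equations. *Comment. Math. Univ. Carolin.* **57** (2016) 327–332.
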